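# Coded Caching with Deadlines at the Edge of Two-Relay Satellite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge coded caching (ECC) lowers the backhaul load of a satellite network with two cache-aided relays, provided that all requests are collected before delivery starts. We study how far its waiting time and load can be improved by arbitrary, possibly nonlinear, zero-error schemes. We assume a large library of equiprobable files, proportionally many Poisson requests, equal traffic at the two relays, relays that retain the broadcast, and a deadline that is a vanishing fraction of the delivery phase. Suppose that there are at most $2.67$ requests per file on average, or that each cache holds at least half of the library. Then the optimal scheme keeps, asymptotically, exactly the fraction $\theta/(\theta+e^{\lambda})$ of the gain of ECC over the MDS benchmark. Here $\lambda$ is the mean number of single-relay requests per file at each relay, and $\theta$ is the mean number of single-relay requests arriving within one deadline. For all other parameters, the resulting load is within $0.031$ times the library size of the optimum, and we determine the optimum exactly when $\theta\in\{0,\infty\}$.

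## I. Introduction

Storing content near the users is one of the main ways to relieve a congested backhaul. Caches are filled while the network is idle (*placement phase*), and the backhaul later supplies what they lack (*delivery phase*). On a broadcast backhaul such as a satellite link, coding lets one transmission serve several caches.

Bioglio et al. [3] filled edge caches with packets of a maximum distance separable (MDS) code, while Maddah-Ali and Niesen [2] XORed fragments wanted at different caches. Recayte [1] applied the latter idea to two relays whose users reach one relay or both. Through a balls into bins (BiB) argument, that work computes the average load of the resulting edge coded caching (ECC) scheme and shows that it beats the MDS scheme. It gives no lower bound, and it takes all requests to be concurrent. Requests are also concurrent in the exact two-cache results of [4], [5].

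In practice requests arrive over time and cannot wait long. Niesen and Maddah-Ali [6] asked how much coding gain survives a delay constraint and proposed rules for merging requests. Later works treated deadlines under uncoded prefetching [7] and characterized the completion time of asynchronous demands within a constant factor [8]. Coded transmissions that carry content before it is requested appear in [9], [10]. To our knowledge, no exact tradeoff between load and deadline was known for two caches when all placements and all causal delivery codes are allowed.

The present work studies this tradeoff for the network of [1], with equiprobable files, equal traffic at the relays and a large library. Requests are Poisson, deadlines are short compared with the delivery phase, and the relays retain the broadcast. For moderate traffic or large caches, we prove that the optimal load is an explicit weighted average of the two loads computed in [1]. In this range the MDS benchmark is optimal without waiting, and a bounded number of further arrivals is enough to recover most of the ECC gain. For heavy traffic and small caches we give upper and lower bounds, which meet when the number of arrivals per deadline tends to zero or to infinity. In the latter case we obtain the exact traffic threshold beyond which a causal scheme has a smaller load than ECC, although ECC knows all requests in advance.

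#### Notation

Entropies and lengths are measured in files. We write $(z)^+=\max(0,z)$, and $f_{\mathcal S}$ for the files indexed by a set $\mathcal S$. Unless stated otherwise, limits refer to the library size $N\to\infty$. A term is $o_P(N)$ if its ratio to $N$ tends to zero in probability.

## II. System Model

A satellite S holds a library $f=(f_1,\dots,f_N)$ of independent uniform $F$-bit files and broadcasts without errors to two relays $\mathrm R_B$ and $\mathrm R_W$. The caches $Z_B,Z_W$ are arbitrary functions of $f$, each of size at most $M=mN$ with $0<m<1$. We put $Z=(Z_B,Z_W)$. A user of class $B$ or $W$ reaches only the corresponding relay, while a user of class $2$ reaches both.

Requests of the three classes arrive in $(0,1]$ as independent Poisson processes of intensities $\lambda N$, $\lambda N$ and $\lambda_2N$, with $\lambda>0$ and $\lambda_2\ge0$. Each request names an independent uniform file. The mean number of requests per file is $\Lambda=2\lambda+\lambda_2$. A request arriving at time $t$ has deadline $t+\Delta$, where
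$$\Delta\to0,\qquad 2\lambda N\Delta\to\theta\in[0,\infty].$$

The satellite sends finitely many bit strings at positive times. Whether it transmits at time $t$, and how many bits, depends only on the requests up to $t$. The bits are an arbitrary function of those requests and of $f$. Each user must recover its file with zero error from the caches it reaches, the request history and the broadcast up to its deadline.

The relays may thus retain the broadcast throughout the delivery phase, and $M$ limits only what is prefetched. Our schemes use this ability, while our lower bounds also hold without it. We denote by $\mathsf L_N^*$ the infimum, over all $F$ and all schemes, of the expected broadcast length divided by $N$.

### MDS and Edge Coded Caching Schemes

Let $\mu=\min(m,1-m)$. The MDS scheme sends $1-m$ for every file requested in class $B$ or $W$, and $(1-2m)^+$ for every file requested only in class $2$. ECC saves $\mu\min(K_B,K_W)$ on this, where $K_B$ counts the files requested in class $B$ but not in class $W$, and $K_W$ is defined symmetrically [1]. By the law of large numbers, the two normalized loads tend to
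$$\mathsf L^{\rm MDS}=1-m-\mu e^{-2\lambda}-(1-2m)^+e^{-\Lambda},\tag{1}$$
$$\mathsf L^{\rm ECC}=1-m-\mu e^{-\lambda}-(1-2m)^+e^{-\Lambda}.\tag{2}$$

To interpolate between them, define
$$w=\frac{\theta}{\theta+e^\lambda},\qquad \rho(t)=we^{-\lambda(1-t)}+(1-w)e^{-2\lambda(1-t)},\tag{3}$$
$$b(t)=\frac{\rho'(t)}{\rho(t)}=\lambda\Big(1+\frac1{1+\theta e^{-\lambda t}}\Big),\tag{4}$$
with $w=1$ and $b=\lambda$ if $\theta=\infty$. These definitions give
$$\rho(1)=1,\qquad \lambda\le b\le2\lambda\le\Lambda,\qquad \rho'(t)e^{-\Lambda t}\text{ is nonincreasing.}\tag{5}$$

### Edge Coded Pushing Scheme

The edge coded pushing (ECP) scheme uses the placement of ECC. Each file $f_i$ has a part $f_i^B$ cached only at $\mathrm R_B$ and a part $f_i^W$ cached only at $\mathrm R_W$, both of size $\mu$. If $m>1/2$, the remainder is cached at both relays. Otherwise it is broadcast when the file is first requested. This serves class $2$, so it remains to bring to each relay the parts held by the other.

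**Example 1.** Let $N=3$ and $m=1/2$, and let a class $B$ user request $f_1$. If a class $W$ user requests $f_2$ before the deadline, S sends $f_1^W\oplus f_2^B$, as in ECC. If nobody arrives, S must still send $f_1^W$. It XORs this part with a string made of one third of each of $f_1^B,f_2^B,f_3^B$. At no extra cost, the amount of every file missing at $\mathrm R_W$ falls from $1/2$ to $1/3$.

Call a request *fresh* if its file has not been requested before in its class. Serving the fresh requests on time serves all requests on time. A fresh $B$ request and a fresh $W$ request are *compatible* if their arrival times differ by at most $\Delta$.

The *first-in first-out (FIFO) rule* divides the fresh $B$ and $W$ requests into groups. It takes the oldest remaining request and pairs it with the oldest remaining request of the other class if the two are compatible. Otherwise the request forms a singleton. Each decision can be made at the deadline of the oldest remaining request.

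The size of the missing pieces will follow
$$y(t)=\mu e^{\lambda t}\rho(0)/\rho(t),\qquad y(0)=\mu,\qquad y'=-(b-\lambda)y.$$
Divide time into $n$ epochs with endpoints $t_j=j/n$. At time $t_j$ all earlier requests will have been served, and each relay will lack at most the prefix of length $y(t_j)$ of each part held by the other.

For the epoch $(t_j,t_{j+1}]$, the *push string* for $\mathrm R_W$ consists of the segment of $f_i^B$ between positions $y(t_{j+1})$ and $y(t_j)$, for every $i$ not requested in class $W$ by time $t_j$. The push string for $\mathrm R_B$ is symmetric. S applies the FIFO rule to the fresh requests of the epoch, forming any outstanding groups at time $t_{j+1}$. Each group receives one transmission of length $y(t_j)$:

- For a pair, S sends the XOR of the two missing prefixes.
- For a singleton, S sends the missing prefix XORed with the next unused bits of the other relay's push string, padded with zeros if necessary.

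Each relay knows one summand and decodes the other. At time $t_{j+1}$, S sends what is left of both push strings uncoded, which restores the invariant. Rounding to whole bits is negligible for large $F$.

### Parity Placement Scheme

For $m<1/2$ we also code across files, as is done for concurrent requests in [2], [11]. Choose $\tau\in(0,1)$ with $x=me^{\Lambda\tau}\le1/2$, and give each file disjoint parts $f_i^B,f_i^W$ of size $x$. Relay $\mathrm R_k$, $k\in\{B,W\}$, stores $n'=\lfloor Ne^{-\Lambda\tau}\rfloor$ parity symbols of a systematic $(N+n',N)$ MDS code whose information symbols are $f_1^k,\dots,f_N^k$. This takes memory $n'x\le M$.

Until time $\tau$, S broadcasts each file in full at its first request. At time $\tau$ it broadcasts further files, if needed, until at most $n'$ remain unsent. Each relay now has at least $N$ symbols of its code and decodes its part of every file. From then on, S runs ECP on the unsent files with cache fraction $x$.

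## III. Balls into Bins Problem with Deadlines

In the BiB picture of [1], files are bins and requests are coloured balls. The balls now arrive over time, and a fresh request is the first ball of its colour in a bin. The fresh arrival times of class $B$ are therefore those of $N$ independent exponential variables of rate $\lambda$ that fall in $(0,1]$, and likewise for the other classes.

Call a set of fresh $B$ and $W$ requests *separated* if it contains no compatible pair. The next lemma builds on the analysis of matchings on a line by Sentenac et al. [12]. Beyond their count of pairs, we need a large separated set that is balanced between the classes.

**Lemma 1.** Fix an interval $I\subseteq(0,1]$ and let $\sigma_I=\int_Ib(t)e^{-\lambda t}dt$. The FIFO rule applied to the fresh $B$ and $W$ requests in $I$ forms $N\sigma_I+o_P(N)$ groups. These requests contain a separated set with $N\sigma_I/2+o_P(N)$ members of each class.

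*Proof.* Label each group with the class of the first singleton formed at or after it, or with $B$ if there is none. From each group select the member whose class is the label. Suppose that a group is labelled $k$ and a later group has the other label. Then a singleton of class $k$ is formed at or after the first group and before the second. The first selected request arrives no later than this singleton, and the second arrives more than $\Delta$ after it. Hence the selected set is separated.

Any separated set meets each group at most once, so the number of groups equals the maximum size of a separated set. This maximum changes by at most one when a request is added or removed.

Next apply the rule to two independent unit-rate Poisson processes on $[0,\infty)$, with compatibility distance $a\ge0$. The difference $s$ between their oldest remaining points is a Markov chain. It gains a standard exponential variable if $s<-a$, loses one if $s>a$, and does both, independently, if $|s|\le a$. It has the stationary density
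$$\frac{e^{-(|s|-a)^+}}{2a+2},$$
as found in [12, Lemma 2] and as direct integration confirms for every $a\ge0$. The two-step transition density is positive everywhere, so the stationary chain is ergodic. Its almost sure properties also hold for our chain, whose initial state has a density.

By the ergodic theorem, pairs have frequency $a/(a+1)$ and singletons of each class have frequency $1/(2a+2)$. By symmetry, each label has frequency $1/2$. Put $\kappa(a)=1+1/(1+2a)$. The first $j$ groups contain $j/\kappa(a)+o(j)$ points of each process. Thus, up to $o(L)$ exceptions, the points in $[0,L]$ are those of the first $\kappa(a)L$ groups. Their largest separated set has size $\kappa(a)L+o(L)$, and some separated set has $\kappa(a)L/2+o(L)$ points of each class.

The map $t\mapsto N(1-e^{-\lambda t})$ turns the exponential variables of a class into $N$ uniform points in $[0,N]$. These can be coupled with a unit-rate Poisson process so that only $o_P(N)$ points differ. Let $\theta<\infty$ and $\epsilon>0$, and consider a subinterval $(s,s']$ of $I$. For large $N$, compatibility there is implied by image distance at most $(\frac\theta2e^{-\lambda s'}-\epsilon)^+$, and it implies image distance at most $\frac\theta2e^{-\lambda s}+\epsilon$. The Poisson case therefore bounds the maximum size from above and supplies a balanced separated set.

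Now cut $I$ into short subintervals. The maximum size is subadditive, and separated sets of the subintervals can be united after deleting the $o_P(N)$ requests within $\Delta$ of a cut point. Since $\lambda\kappa(\frac\theta2e^{-\lambda t})=b(t)$, letting the mesh and $\epsilon$ tend to zero proves both claims.

If $\theta=\infty$, the upper bound holds with arbitrarily large $a$. For the separated set, cut $I$ into two intervals with equal values of $\int e^{-\lambda t}dt$. Take class $B$ in the first and class $W$ in the second, deleting the requests within $\Delta$ of the cut. ∎

The *pattern* of the requests records their times, their classes and, within each class, which requests name the same file. It does not record coincidences between classes. Let a fresh request $r$ arrive at time $t_r$, and let $n_r$ be the number of files not requested in its class before $t_r$. Given the pattern and all earlier requests, the file of $r$ is uniform among these $n_r$ files.

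Apply Lemma 1 to the cells of a fine grid and delete the requests within $\Delta$ of the grid points. Letting the mesh tend to zero slowly, we obtain a separated set, determined by the pattern, with $\frac N2\int_0^tb(s)e^{-\lambda s}ds+o_P(N)$ members of each class up to time $t$, uniformly in $t$. We call its members *critical*.

Let $p$ be the largest number of requests in a closed interval of length $\Delta$. Uniformly in $r$, we have $n_r=Ne^{-\lambda t_r}+o_P(N)$, with $\lambda_2$ in place of $\lambda$ for class $2$. Hence there is a set of *regular* patterns, of probability tending to one, on which $p=o(N)$ and, uniformly in $t$,
$$\sum_{r\text{ fresh},\ t_r\le t}\frac1{n_r}=\Lambda t+o(1),\qquad \sum_{r\text{ critical of class }k,\ t_r\le t}\frac1{n_r}=\frac12\int_0^tb+o(1).\tag{6}$$
A nonincreasing function $q:[0,1]\to[0,N]$ is the integral over $v\in[0,N]$ of the indicators of the initial intervals $\{q>v\}$. Therefore (6) gives, uniformly in $q$ and $s$,
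$$\sum_{r\text{ fresh},\ t_r>s}\frac{q(t_r-)}{n_r}=\Lambda\int_s^1q+o(N),\qquad \sum_{r\text{ critical of class }k,\ t_r>s}\frac{q(t_r-)}{n_r}=\frac12\int_s^1bq+o(N).\tag{7}$$

## IV. Average Backhaul Transmission Load

### A. ECP Average Transmission Load

Consider the epoch $I=(t_j,t_{j+1}]$. The number of singletons of one class is the number of groups minus the number of fresh requests of the other class. By Lemma 1, the room available for each push string is
$$Ny(t_j)\int_I(b-\lambda)e^{-\lambda t}dt+o_P(N).$$
The string has length $Ne^{-\lambda t_j}(y(t_j)-y(t_{j+1}))+o_P(N)$. Since $y'=-(b-\lambda)y$, the leftover is $O(N/n^2)+o_P(N)$. The groups themselves cost $Ny(t_j)\sigma_I+o_P(N)$.

The load is always $O(N)$, so these estimates also hold in expectation. Summing over the epochs and letting first $N$ and then $n$ grow, the normalized cost tends to
$$\int_0^1y\,b\,e^{-\lambda t}dt=\mu\rho(0)\int_0^1\frac{\rho'}{\rho^2}\,dt=\mu(1-\rho(0)).$$
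The uncached remainders add $(1-2m)^+(1-e^{-\Lambda})$. Hence $\limsup\mathsf L_N^*$ is at most
$$\mathsf L^{\rm ECP}=1-m-\mu\rho(0)-(1-2m)^+e^{-\Lambda}=(1-w)\mathsf L^{\rm MDS}+w\mathsf L^{\rm ECC}.\tag{8}$$

### B. Parity Placement Average Transmission Load

At time $\tau$, there remain $Ne^{-\Lambda\tau}+o_P(N)$ unsent files. Later requests are independent of the past. After rescaling time, the requests for unsent files form an instance of our model with rates $\lambda(1-\tau)$ and $\lambda_2(1-\tau)$, cache fraction $x$ and deadline parameter $\theta e^{-\Lambda\tau}$.

If $\theta\in\{0,\infty\}$, the deadline parameter is unchanged, and the value $\rho(0)$ of the new instance is the original $\rho(\tau)$. By (8), the normalized load tends to
$$1-e^{-\Lambda\tau}+e^{-\Lambda\tau}\big[1-x-x\rho(\tau)-(1-2x)e^{-\Lambda(1-\tau)}\big],$$
which equals
$$\mathsf Q(\tau)=1-m-m\rho(\tau)-(1-2me^{\Lambda\tau})e^{-\Lambda}.\tag{9}$$
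We use (9) as the definition of $\mathsf Q$ for every $\theta$.

### C. Lower Bound on the Average Transmission Load

The argument charges each request to the part of its file that is still unknown when it arrives. As in the area theorem for erasure channels [13], revealing a random file lowers a joint entropy by the average of the marginal entropies. To control coded placements, we also follow the mutual information between the two caches.

Fix a scheme, a regular pattern and $\nu\in[0,1/2]$. Entropies are taken over the library, for each fixed realization of the requests. A bar denotes the average over requests given the pattern. All $o(N)$ terms are uniform in time, in the scheme and in the regular pattern. We may assume that the average load given the pattern is finite. Simultaneous events are processed in the order arrival, transmission, deadline.

Let $X_t$ be the broadcast up to time $t$ and $R(t)$ its length. For $k\in\{B,W\}$, a file enters the set $\mathcal S_k(t)$ at the arrival of a critical class $k$ request for it, or at the deadline of any class $k$ request for it. All but at most $p$ files of $\mathcal S_k(t)$ are determined by $(Z_k,X_t)$. Put
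$$\mathcal S=\mathcal S_B\cup\mathcal S_W,\qquad V_k=(Z_k,X_t,f_{\mathcal S_k}),\qquad C=(X_t,f_{\mathcal S}),$$
and write $\Sigma(Y)=\sum_{i=1}^NH(f_i|Y)$. Table I lists the functions of time that we use. The functions $\alpha_k,\beta_k,\gamma,\phi$ are nonincreasing with values in $[0,N]$.

**Table I. Quantities in the lower bound**

| Symbol | Definition |
|---|---|
| $G$ | $H(f\mid Z,X_t)$ |
| $J$ | $I(Z_B;Z_W\mid C)$ |
| $T$ | $N-M-R-G+\nu J$ |
| $\alpha_k,\ \beta_k$ | $\Sigma(V_k),\ \Sigma(Z_k,C)$ |
| $\gamma,\ \phi$ | $\Sigma(Z,C),\ \Sigma(C)$ |
| $\psi_k$ | $\alpha_k-\gamma-\nu(\beta_B+\beta_W-\gamma-\phi)$ |
| $\alpha,\ \beta,\ \psi$ | averages of $\alpha_k,\ \beta_k,\ \psi_k$ over $k\in\{B,W\}$ |

**Lemma 2.** At every time,
$$\psi\ge0,\qquad \gamma\ge G-p,\qquad \psi+(1-\nu)(\gamma-G)\ge T-p.\tag{10}$$

*Proof.* We have
$$\psi=(1-2\nu)(\alpha-\gamma)+2\nu(\alpha-\beta)+\nu(\phi-\gamma),$$
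and each difference is nonnegative because conditioning reduces entropy. All but at most $p$ files of $\mathcal S$ are determined by $(Z,X_t)$, so $\gamma\ge H(f|Z,C)\ge G-p$.

Let $A_k=H(f|V_k)$. Then $\alpha_k\ge A_k\ge N-M-R-p$, and $\phi\ge H(f|C)$. Since $(Z_k,C)$ is equivalent to $(V_k,f_{\mathcal S})$, keeping only the terms $i\in\mathcal S$ gives
$$\alpha_k-\beta_k\ge\sum_{i\in\mathcal S}H(f_i|V_k)\ge H(f_{\mathcal S}|V_k)=A_k-H(f|Z_k,C).$$
The caches are functions of $f$, so
$$J=H(f|C)-H(f|Z_B,C)-H(f|Z_W,C)+H(f|Z,C).$$
Combining these facts,
$$\begin{aligned}\psi+(1-\nu)\gamma&=(1-2\nu)\alpha+\nu\Big[\phi+\sum_k(\alpha_k-\beta_k)\Big]\\&\ge\tfrac12(A_B+A_W)+\nu\big[J-H(f|Z,C)\big]\\&\ge N-M-R-p+\nu(J-G).\end{aligned}$$
Subtracting $(1-\nu)G$ gives the last claim. ∎

**Lemma 3.** For every $s\in[0,1]$,
$$\bar G(1)-\bar G(s)\le-\Lambda\int_s^1\bar\gamma+o(N),\tag{11}$$
$$\bar T(1)-\bar T(s)\le-\int_s^1b\,\bar\psi+o(N).\tag{12}$$

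*Proof.* Let $Y_t$ consist of $Z$, $X_t$ and all files requested by time $t$. The function $H(f|Y_t)$ is nonincreasing and lies between $G(t)-p$ and $G(t)$. When a fresh request $r$ names file $i$, it drops by $H(f_i|Y_{t_r-})$. Files already requested have zero conditional entropy, so the conditional mean of this drop is $\Sigma(Y_{t_r-})/n_r$. By (7),
$$\bar G(s)-\bar G(1)\ge\Lambda\int_s^1\overline{\Sigma(Y_t)}\,dt-o(N).$$
Since $Y_t$ is determined by $(Z,X_{t+\Delta})$, we have $\Sigma(Y_t)\ge\gamma(t+\Delta)$ for $t\le1-\Delta$. The time shift costs at most $N\Delta=o(N)$ in the integral, which proves (11).

For (12), observe that a transmission $\xi$ of length $|\xi|$ at time $t$ increases $R+G$ by
$$|\xi|-H(\xi|Z,X_{t-})\ge I(\xi;Z|Z_k,X_{t-}).$$
Consequently, for each $k\in\{B,W\}$,
$$R+G+H(Z|Z_k,X_t)\ \text{ is nondecreasing.}\tag{13}$$

The windows $[t_r,t_r+\Delta]$ of critical requests of different classes are disjoint. We can therefore cut $(0,1]$, at points outside all these windows, into periods that each meet windows of only one class. We call that class the *owner* of the period.

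Let $e_k=H(Z|V_k)$. It equals $H(Z|Z_k,X_t)$ at the cut points and differs from it by at most $p$ at all times. Apply (13) in each period with $k$ equal to its owner. It follows that $T(1)-T(s)$ is at most $2p$ plus the sum, over all events in $(s,1]$, of the increment of $e_k+\nu J$, where $k$ is the current owner.

Suppose that the owner is $B$, the other case being symmetric. No critical $W$ request is pending, so $f_{\mathcal S_W}$ is determined by $Z_W$ and the broadcast so far. Only three kinds of event can change $e_B$ or $J$. In each case, $V_B$ and $C$ denote the values just before the event.

*A transmission $\xi$.* The quantity $e_B$ decreases by
$$I(\xi;Z_W|V_B)=I(\xi;Z_W,f_{\mathcal S_W}|V_B)\ge I(\xi;Z_W|Z_B,C).$$
By the chain rule, $J$ changes by $I(\xi;Z_W|Z_B,C)-I(\xi;Z_W|C)$. Hence $e_B+\nu J$ does not increase.

*A deadline of class $k\in\{B,W\}$.* The file added to $\mathcal S_k$ is a function of $(Z_k,X_t)$, so $e_B$ is unchanged. Conditioning on a function of $(Z_k,C)$ cannot increase $I(Z_B;Z_W|C)$. Again $e_B+\nu J$ does not increase.

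*The arrival of a critical $B$ request $r$ for file $i$.* Since $(Z,V_B)$ and $(Z,C)$ determine each other, the increment is
$$\begin{aligned}\delta_i={}&H(f_i|Z,C)-H(f_i|V_B)\\&+\nu\big[H(f_i|Z_B,C)+H(f_i|Z_W,C)-H(f_i|Z,C)-H(f_i|C)\big].\end{aligned}$$
We have $\sum_{i=1}^N\delta_i=-\psi_B(t_r-)$ and $|\delta_i|\le2$, and $\delta_i=0$ for $i\in\mathcal S_B$. All but at most $p$ of the files already requested in class $B$ lie in $\mathcal S_B$. The conditional mean of the increment is therefore at most $(-\psi_B(t_r-)+2p)/n_r$.

Sum these bounds over the critical requests of both classes. By (6), the terms containing $p$ total $o(N)$. Each $\bar\psi_k$ is a fixed linear combination of nonincreasing functions with values in $[0,N]$, so (7) applies term by term. The sum is $-\frac12\int_s^1b(\bar\psi_B+\bar\psi_W)+o(N)$, which proves (12). ∎

**Proposition 1.** Let $\nu\in[0,1/2]$, and let $\ell,h$ be nonnegative continuously differentiable functions on $[0,1]$ such that
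$$0\le\ell'\le b\ell,\qquad 0\le h'\le\Lambda h,\qquad(1-\nu)\ell'\le\Lambda h,\tag{14}$$
$$\ell(1)=1\le h(1),\qquad h(0)\le(1-\nu)\ell(0).\tag{15}$$
Then
$$\liminf\mathsf L_N^*\ge1-m-m\ell(0)-(1-2m)h(0).\tag{16}$$

*Proof.* Start from the identity
$$\ell(1)\bar T(1)-\ell(0)\bar T(0)=\int_0^1\ell'\bar T+\ell(0)[\bar T(1)-\bar T(0)]+\int_0^1\ell'(s)[\bar T(1)-\bar T(s)]\,ds.$$
By (12), the right side is at most $\int_0^1(\ell'\bar T-b\ell\bar\psi)+o(N)$. Treat $h\bar G$ in the same way using (11), and set $\Phi=\ell\bar T+h\bar G$. By (10), (14) and $G\ge0$,
$$\begin{aligned}\Phi(1)-\Phi(0)&\le\int_0^1\big[\ell'(\bar T-\bar\psi)-\Lambda h(\bar\gamma-\bar G)\big]+o(N)\\&\le\int_0^1\big[(1-\nu)\ell'-\Lambda h\big](\bar\gamma-\bar G)+o(N)\le o(N).\end{aligned}$$

Since $G,J\ge0$, condition (15) gives $\Phi(1)\ge N-M-\bar R(1)$. At time zero, let $d=2M-H(Z)$. Then $0\le J(0)\le d$, $G(0)=N-2M+d$ and $T(0)\le M-(1-\nu)d$. By (15),
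$$\Phi(0)\le\ell(0)M+h(0)(N-2M).$$
Thus $\bar R(1)/N$ is at least the right side of (16) minus $o(1)$. Regular patterns have probability tending to one and loads are nonnegative, so (16) follows. ∎

### D. Optimal Average Transmission Load

For $m<1/2$, the choice of weights depends on the traffic condition
$$\rho'(0)=w\lambda e^{-\lambda}+(1-w)\,2\lambda e^{-2\lambda}\le2\Lambda e^{-\Lambda}.\tag{17}$$

**Theorem 1.** In the model of Section II, let $\theta\in[0,\infty]$. If $m\ge1/2$ or (17) holds, then
$$\lim_{N\to\infty}\mathsf L_N^*=\mathsf L^{\rm MDS}-\frac{\theta}{\theta+e^\lambda}\big(\mathsf L^{\rm MDS}-\mathsf L^{\rm ECC}\big).$$
Condition (17) holds for every $\theta$ whenever $\Lambda\le2.67$.

*Proof.* The upper bound is (8). If $m\ge1/2$, take $\nu=0$ and $\ell=h=\rho$. Conditions (14) and (15) follow from (5), and the bound (16) equals $(1-m)(1-\rho(0))=\mathsf L^{\rm ECP}$.

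If $m<1/2$, take
$$\ell=\rho,\qquad h(t)=e^{-\Lambda(1-t)},\qquad1-\nu=\min\{1,\Lambda e^{-\Lambda}/\rho'(0)\}.$$
Condition (17) gives $\nu\le1/2$. By (5), $(1-\nu)\rho'(t)\le(1-\nu)\rho'(0)e^{\Lambda t}\le\Lambda h(t)$, so (14) holds. Both $\rho(0)$ and $\Lambda e^{-\Lambda}\rho(0)/\rho'(0)=\Lambda e^{-\Lambda}/b(0)$ are at least $e^{-\Lambda}$, so (15) holds. Again (16) equals $\mathsf L^{\rm ECP}$.

Finally, $\rho'(0)$ is an average of values of $ze^{-z}$ with $z\le\Lambda$. It is at most $\Lambda e^{-\Lambda}$ if $\Lambda\le1$, and it never exceeds $1/e$. For $1\le\Lambda\le2.67$ we have $2\Lambda e^{-\Lambda}\ge5.34e^{-2.67}>1/e$. ∎

**Theorem 2.** In the model of Section II, suppose that $m<1/2$ and that (17) fails. Let $\tau^*\in(0,1)$ be the first solution of $\rho'(t)=2\Lambda e^{-\Lambda(1-t)}$, and put
$$\tau=\min\Big\{\tau^*,\ \frac1\Lambda\ln\frac1{2m}\Big\}.$$
Then
$$\mathsf L^{\rm ECP}-0.031<\mathsf Q(\tau)\le\liminf\mathsf L_N^*\le\limsup\mathsf L_N^*\le\mathsf L^{\rm ECP}.$$
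If $\theta\in\{0,\infty\}$, then $\lim\mathsf L_N^*=\mathsf Q(\tau)<\mathsf L^{\rm ECP}$.

*Proof.* The solution $\tau^*$ exists because (17) fails and $\rho'(1)<2\Lambda$. Take $\nu=1/2$ and
$$h(t)=\frac{\rho'(\tau)}{2\Lambda}e^{\Lambda(t-\tau)},\qquad \ell(t)=\begin{cases}\rho(\tau)-2h(\tau)+2h(t),&t\le\tau,\\ \rho(t),&t\ge\tau.\end{cases}$$
For $t\ge\tau$, (5) gives $\ell'=\rho'\le2\Lambda h$. For $t\le\tau$, it gives $\ell'=2\Lambda h\le\rho'$. As $\ell(\tau)=\rho(\tau)$, we get $\ell\ge\rho$ on $[0,\tau]$, and so $\ell'\le b\rho\le b\ell$ there. This proves (14).

Since $\tau\le\tau^*$, we have $h(1)\ge1$. Also $\ell(0)-2h(0)=\rho(\tau)-\rho'(\tau)/\Lambda\ge0$, so (15) holds. The bound (16) becomes
$$1-m-m\rho(\tau)-(1-2me^{\Lambda\tau})h(0).$$
If $\tau=\tau^*$, then $h(0)=e^{-\Lambda}$. Otherwise $2me^{\Lambda\tau}=1$. In both cases the bound is $\mathsf Q(\tau)$.

The upper bounds come from Sections IV-A and IV-B. Moreover, $\mathsf Q(0)=\mathsf L^{\rm ECP}$ and $\mathsf Q'(t)=-m[\rho'(t)-2\Lambda e^{-\Lambda(1-t)}]<0$ on $[0,\tau)$. Hence $\mathsf Q(\tau)<\mathsf L^{\rm ECP}$.

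It remains to bound the difference. Using (5), $me^{\Lambda\tau}\le1/2$ and $\rho'(0)\le1/e$,
$$\mathsf Q(0)-\mathsf Q(\tau)\le m(e^{\Lambda\tau}-1)\Big[\frac{\rho'(0)}\Lambda-2e^{-\Lambda}\Big]\le\frac1{2e\Lambda}-e^{-\Lambda}.$$
Here $\Lambda>2.67$ by Theorem 1. The last function increases on $[2.67,4.8]$, where $\Lambda^2e^{-\Lambda}>1/(2e)$, and it tends to zero at infinity. At a stationary point $\Lambda>4.8$ its value is $(\Lambda-1)/(2e\Lambda^2)<0.031$. ∎

## V. Results

We first take the user split evaluated in [1], with $40\%$ of the users at each single relay and $20\%$ at both. With as many users as files, $\lambda=0.4$ and $\Lambda=1$. Theorem 1 then applies to every cache size and every $\theta$, and Table II lists the optimal limiting loads.

**Table II. Optimal normalized load for $\lambda=0.4$ and $\Lambda=1$**

| $\theta$ | $0$ (MDS) | $1$ | $2$ | $5$ | $15$ | $\infty$ (ECC) |
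|---|---|---|---|---|---|---|
| Share $w$ of the ECC gain | 0 | 0.401 | 0.573 | 0.770 | 0.910 | 1 |
| Load for $m=1/4$ | 0.454 | 0.432 | 0.422 | 0.411 | 0.403 | 0.398 |
| Load for $m=1/2$ | 0.275 | 0.231 | 0.212 | 0.190 | 0.175 | 0.165 |

ECC collects about $N$ requests before it transmits. A deadline long enough for $15$ further single-relay requests already keeps more than $90\%$ of its gain in the limit. With immediate service, no placement and no delivery code keeps any of it.

We next ask when the load of ECC can be lowered. For $\theta=\infty$, Theorems 1 and 2 show that the optimal limiting load is below $\mathsf L^{\rm ECC}$ if and only if
$$m<\tfrac12\quad\text{and}\quad\lambda e^{-\lambda}>2\Lambda e^{-\Lambda}.$$
For the split above, the second condition reads $\Lambda>\frac53\ln5\approx2.68$. Beyond the threshold, the optimum contains the strictly convex arc
$$1-m-\tfrac12e^{-\lambda}(2m)^{1-\lambda/\Lambda},\qquad\tfrac12e^{-\Lambda\tau^*}\le m\le\tfrac12.$$
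For example, with $\lambda=1$, $\lambda_2=4$ and $m=0.2$, the optimum is $0.714$, against $0.725$ for ECC. Since $\mathsf L^{\rm ECP}\ge\mathsf L^{\rm ECC}$, no scheme in our model improves on the limiting ECC load by $0.031$ or more, for any parameters.

## VI. Conclusions

We bounded the load of all zero-error causal schemes in a large two-relay satellite network with equiprobable files, balanced Poisson traffic, short deadlines and relays that retain the broadcast. For moderate traffic or large caches, the MDS and ECC loads are the two endpoints of the optimal tradeoff between load and deadline, and FIFO pairing with coded pushing attains every point between them. For heavy traffic, small caches and $\theta\in\{0,\infty\}$, the optimum is attained by parities that are decoded partway through the delivery phase.

One regime of this model remains open. When $0<\theta<\infty$, $m<1/2$ and (17) fails, our bounds differ by less than $0.031$ but do not meet. The lower bounds also do not cover deadlines that last a constant fraction of the delivery phase, unequal relay traffic or nonuniform popularity.
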